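# Sharp remainders and minimal penalties for bootstrapping weighted envelope estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted envelope estimation avoids the choice of an envelope dimension by averaging over all dimensions. Eck (2020) showed that, for a parameter of fixed length $p$ and a penalty of $C\log n$ per dimension, bootstrapping the weighted estimator agrees with bootstrapping at the true dimension up to $O_P(n^{1/2-C})$. We reduce this remainder to $O_P(n^{-C})$, show that the new order is exact, and give conditions under which the bootstrap covariance is consistent for every $C>0$. Our model-free bound also allows $p$ to grow. For normal data with $p\to\infty$ and $p\le n/(\log n)^2$, we determine the minimal penalty up to $o(p)$. It is an explicit effective multiplicity of the eigenvalues of the immaterial covariance. When that covariance is isotropic, the penalty $C\log n$ works up to $p\sim C\log n$ and fails beyond it, although the weighted estimator itself remains equivalent to the oracle up to $p\sim 2C\log n$.

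**Keywords**: envelope methodology; model averaging; nonparametric bootstrap; minimal penalty; growing dimension

## 1 Introduction

Consider independent observations $X_1,\dots,X_n$, an estimator $\tilde\theta$ of $\theta\in\mathbb R^p$, and a symmetric estimator $\hat M$ of the asymptotic covariance $M>0$ of $\sqrt n(\tilde\theta-\theta)$. An envelope estimator projects $\tilde\theta$ onto an estimate of the smallest reducing subspace of $M$ that contains $\theta$ (Cook et al., 2010; Cook and Zhang, 2015). The dimension $u$ of this subspace is unknown. Zhang and Mai (2018) gave model-free criteria for selecting it. Eck (2020) turned those criteria into weights and averaged the estimators $\hat\theta_0,\dots,\hat\theta_p$ of all dimensions into one estimator $\hat\theta_w$.

With stars marking resampled quantities, the cost of not knowing $u$ in the bootstrap is
$$R_n=\sqrt n(\hat\theta_w^*-\hat\theta_w)-\sqrt n(\hat\theta_u^*-\hat\theta_u).\tag{1}$$
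For fixed $p$ and a penalty $a_n=C\log n$ per dimension, Theorem 1 of Eck (2020) states that
$$R_n=O_P(n^{1/2-C})+\text{an exponentially small term}.\tag{2}$$
Eck and Cook (2017) had obtained a bound of the same form in multivariate regression. These are the strongest results on (1) known to us. The bound (2) is uninformative for $C\le 1/2$, does not control bootstrap moments, and does not show how the penalty should depend on $p$.

In this paper we address all three points. Theorem 1 gives the model-free bound $\|R_n\|\le\exp\{-a_n+O_P(p)\}$ for $p=o(n)$. Theorem 2 gives, for fixed $p$, consistency of the bootstrap covariance and the limit law of $e^{a_n}R_n$. Our main result, Theorem 3, identifies the $O_P(p)$ term for normal data and shows that it is the boundary between success and failure of the bootstrap.

Several underlying ideas have precedents. The decay of the weights for fixed $p$ is in Eck (2020), and the limit theory of BIC weighting in regular models is studied by Wang et al. (2019). Resampling is known to inflate goodness-of-fit statistics and to favor large models (Bollen and Stine, 1992; Janitza et al., 2016). The notion of a minimal penalty is due to Birgé and Massart (2007), and Bai et al. (2018) study information criteria for high-dimensional variable selection. The particular difficulty for envelopes is that an overfitted subspace is not identified. Its extra directions range over all approximate eigenvectors of a random matrix, and the gain from that search determines the penalty.

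## 2 Envelope properties

**Definition 1 (Envelope).** A subspace $\mathcal R$ reduces the symmetric matrix $M$ if $M\mathcal R\subseteq\mathcal R$. The envelope $\mathcal E$ is the smallest such subspace containing $\theta$. We write $u=\dim\mathcal E$ and $q=p-u$.

The envelope is spanned by the nonzero projections of $\theta$ onto the eigenspaces of $M$. All constructions below are orthogonally equivariant, so we choose coordinates in which
$$\theta=\begin{pmatrix}\eta\\0\end{pmatrix},\quad M=\begin{pmatrix}\Omega&0\\0&\Lambda\end{pmatrix},\quad \Omega=\operatorname{diag}(\omega_1,\dots,\omega_u),\quad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_q).$$
The $\omega_l$ are distinct and every $\eta_l$ is nonzero. Let $\Gamma$ and $\Gamma_0$ be the first $u$ and last $q$ columns of $I_p$.

When $p$ varies with $n$, we hold $(u,\eta,\Omega)$ fixed and allow any $\lambda_i\in[1/\kappa,\kappa]$, for a fixed $\kappa$. We call the spectra *separated* if $|\lambda_i-\omega_l|$ is bounded away from zero, uniformly in $i$, $l$ and $n$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

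**Definition 2 (Effective multiplicity).** For $q\ge1$ and $\tau\in\{1,2\}$, let $\pi_\tau$ be the unique positive solution of
$$\max_{s>0}\ \sum_{i=1}^q\frac{2\tau}{4\pi_\tau+n(\lambda_i/s-1)^2}=1.\tag{3}$$

The maximum is attained in $[\min\lambda_i,\max\lambda_i]$, and the left side decreases continuously from $\infty$ to $0$ as a function of $\pi_\tau$. Comparing summands gives $1\le\pi_2\le q$ and $\pi_1\le\pi_2/2$. If $\Lambda=\lambda I_q$, then $\pi_2=q$ and $\pi_1=q/2$. The value $\tau=1$ will describe the original sample, and $\tau=2$ a resample.

## 3 Weighted envelope methodology

### 3.1 Estimation via quasi-likelihood optimization

As in the quasi-likelihood formulation of Zhang and Mai (2018) and Eck (2020), put $\hat U=\tilde\theta\tilde\theta^T$ and
$$J_n(G)=\log|G^T\hat MG|+\log|G^T(\hat M+\hat U)^{-1}G|.$$
Let $\hat\Gamma_k$ be a global minimizer over semi-orthogonal $p\times k$ matrices, chosen as a measurable function of $(\tilde\theta,\hat M)$. Set $J_n=0$ for $k=0$. For a nonrandom penalty $a_n\ge0$, define
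$$\hat\theta_k=\hat\Gamma_k\hat\Gamma_k^T\tilde\theta,\qquad w_k\propto\exp\{-nJ_n(\hat\Gamma_k)-ka_n\},\qquad \hat\theta_w=\sum_{k=0}^pw_k\hat\theta_k,$$
where the weights sum to one. The choice $a_n=C\log n$ gives Eck's estimator. If $\hat M$ is not positive definite, all estimators are set equal to $\tilde\theta$.

The gain from $j$ superfluous dimensions is
$$T_j=n\{J_n(\hat\Gamma_u)-J_n(\hat\Gamma_{u+j})\},\qquad\text{so that}\qquad w_{u+j}=w_ue^{T_j-ja_n}.$$

### 3.2 Estimation via the 1D algorithm

At step $k$ of the 1D algorithm (Cook and Zhang, 2016), let $G_0$ be an orthonormal basis of the complement of the first $k-1$ directions. The next direction is $G_0f$, where the unit vector $f$ minimizes
$$\log(f^TG_0^T\hat MG_0f)+\log[f^T\{G_0^T(\hat M+\hat U)G_0\}^{-1}f].$$
Call the minimum $\varphi_k$. The estimator $\hat\theta_k^{\rm 1D}$ projects $\tilde\theta$ onto the first $k$ directions. Its weight is proportional to $\exp(-n\sum_{j\le k}\varphi_j-ka_n)$.

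### 3.3 Consistency properties

The next two lemmas concern Section 3.1 and are deterministic, so they apply equally to resampled data. Put
$$\epsilon=\|\tilde\theta-\theta\|+\|\hat M-M\|.$$
All constants in these lemmas depend only on $(\eta,\Omega,\kappa)$. In particular they do not depend on $p$, $j$ or $k$.

**Lemma 1.** *There are $\epsilon_0,c>0$ such that, if $\epsilon\le\epsilon_0$ and $a_n\le\epsilon_0n$, then*

*(a) $0=T_0\le T_1\le\dots\le T_q=O(n\epsilon^2)$;*

*(b) $\|\hat\theta_k-\tilde\theta\|=O(\epsilon)$ for every $k\ge u$;*

*(c) $\sum_{k<u}w_k\le ue^{-cn}$.*

To describe the overfitted estimators, let $v(\lambda)=(v_0,\dots,v_u)^T$ be the unit vector obtained by normalizing
$$\tilde v_0=\prod_{k}(\lambda-\omega_k),\qquad \tilde v_l=\eta_l\omega_l^{1/2}\prod_{k\ne l}(\lambda-\omega_k)\quad(l=1,\dots,u).$$
This vector never vanishes, so $v$ is smooth. Put $h(\lambda)=\lambda^{1/2}v_0(\lambda)$, which for $\lambda>0$ is zero only at the $\omega_l$. Define
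$$Y=\Gamma_0^T\hat M\Gamma,\qquad H=\Gamma_0^T\hat M\Gamma_0,\qquad (x_0,\dots,x_u)=(\Gamma_0^T\tilde\theta,\ Y\Omega^{-1/2}),$$
$$\xi=\Lambda^{-1/2}\sum_{l=0}^uv_l(\Lambda)x_l.$$
The vector $\xi\in\mathbb R^q$ is linear in $(\tilde\theta-\theta,\hat M-M)$, and $\|\xi\|=O(\epsilon)$. For a semi-orthogonal $q\times j$ matrix $F$, let
$$\rho(F)=\log|F^THF|+\log|F^TH^{-1}F|\ge0,\qquad L(F)=\|F^T\xi\|^2-\rho(F).$$

**Lemma 2.** *If $\epsilon$ is below a positive constant, then for each $0\le j\le q$ there is a semi-orthogonal $q\times j$ matrix $F_j$ such that*
$$T_j/n=\max_FL(F)+O(\epsilon^3)=L(F_j)+O(\epsilon^3),\tag{4}$$
$$\hat\theta_{u+j}=\tilde\theta-\Gamma_0h(\Lambda)(I-F_jF_j^T)\xi+O(\epsilon^{3/2}).\tag{5}$$
*Moreover, $T_j\le j\{T_1+O(n\epsilon^3)\}$.*

## 4 Bootstrapping weighted envelope estimators

### 4.1 Nonparametric bootstrap

A resample consists of $n$ draws with replacement from the data, and $\mathbb E^*$ is expectation given the data. Stochastic orders refer to the joint law of the data and the resample. Put $\epsilon^*=\|\tilde\theta^*-\theta\|+\|\hat M^*-M\|$. We use three conditions.

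**(A)** $p=o(n)$, and both $\epsilon$ and $\epsilon^*$ are $O_P(\sqrt{p/n})$.

**(B)** $p$, $\theta$ and $M$ are fixed. The vector $W_n=\sqrt n\operatorname{vec}(\tilde\theta-\theta,\hat M-M)$ converges in law to a centered normal vector $W$. The conditional law of $W_n^*=\sqrt n\operatorname{vec}(\tilde\theta^*-\tilde\theta,\hat M^*-\hat M)$ converges in probability to the same limit.

**(G)** The $X_i$ are $N(\theta,M)$, and $\tilde\theta$, $\hat M$ are the sample mean and covariance (divisor $n$). Also $p\to\infty$ and $p\le n/(\log n)^2$.

For fixed $p$, (A) is the root-$n$ consistency of the original and resampled statistics on which the proof of (2) rests. Each of (B) and (G) implies (A).

### 4.2 For quasi-likelihood optimization

**Theorem 1.** *Assume (A), $a_n\to\infty$ and $a_n=o(n)$. Then*
$$\|R_n\|\le\exp\{-a_n+O_P(p)\}.$$
*In particular, if $p$ is fixed and $a_n=C\log n$, then $R_n=O_P(n^{-C})$ for every $C>0$.*

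Under (B), let $V$ be the covariance matrix of the normal limit of $\sqrt n\{\tilde\theta-\theta-\Gamma_0h(\Lambda)\xi\}$, and let $Z$ be the normal limit of $\sqrt n\,\xi$.

**Theorem 2.** *Assume (B), $a_n\to\infty$ and $a_n=o(n)$.*

*(a) Both $\sqrt n(\hat\theta_u-\theta)$ and $\sqrt n(\hat\theta_w-\theta)$ converge in law to $N(0,V)$. The conditional law of $\sqrt n(\hat\theta_w^*-\hat\theta_w)$ converges in probability to $N(0,V)$. If also $\mathbb E^*\|W_n^*\|^2\to\mathbb E\|W\|^2$ in probability, then*
$$n\,\mathbb E^*(\hat\theta_w^*-\hat\theta_w)(\hat\theta_w^*-\hat\theta_w)^T\to V\quad\text{in probability}.$$

*(b) Suppose that $u<p$, the eigenvalues of $M$ are simple, and $Z$ has nonsingular covariance. Put $\Psi(z)=e^{z_i^2}z_ih(\lambda_i)\Gamma_0e_i$, where $i$ maximizes $|z_i|$ and $e_i$ is the $i$th coordinate vector. With $Z'$ an independent copy of $Z$,*
$$e^{a_n}R_n\overset{d}{\to}\Psi(Z+Z')-\Psi(Z),$$
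*and this limit is nonzero almost surely.*

**Remarks:**

1. Part (b) shows that $n^{-C}$ is the exact order of the remainder.
2. The moment condition in (a) involves only the initial statistics. It says that the bootstrap estimates their total variance consistently.
3. Halving all exponents in the weights changes the proof of Theorem 1 only by that factor, and gives $R_n=O_P(n^{-C/2})$ for fixed $p$. The customary BIC weights therefore also yield a vanishing remainder, contrary to Remark 3 of Eck (2020).

We now let $p$ grow. The main step is to compute the gain from one superfluous dimension.

**Lemma 3.** *Under (G), $T_1=\pi_1+o_P(p)$ and $T_1^*=\pi_2+o_P(p)$.*

**Theorem 3.** *Assume (G) and $a_n=o(n)$, and fix $\delta>0$.*

*(a) If $a_n\ge\pi_2+\delta p$, then*
$$\|R_n\|\le\exp\{\pi_2-a_n+o_P(p)\},\tag{6}$$
*and both $n\|\hat\theta_w-\theta\|^2$ and $n\|\hat\theta_w^*-\hat\theta_w\|^2$ equal $\sum_i\{\lambda_i-h(\lambda_i)^2\}+o_P(p)$. If in addition the spectra are separated and $\pi_2\ge\delta p$, then (6) holds with equality.*

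*(b) If $a_n\le\pi_2-\delta p$, then $w_u^*\to0$ in probability. If in addition the spectra are separated, then $\mathbb P(\|R_n\|\ge c\sqrt p)\to1$ for some $c>0$.*

*(c) If $a_n\ge\pi_1+\delta p$, then $\sqrt n\|\hat\theta_w-\hat\theta_u\|\to0$ in probability. If $a_n\le\pi_1-\delta p$, then $w_u\to0$ in probability.*

**Remarks:**

1. The oracle term $\sqrt n(\hat\theta_u^*-\hat\theta_u)$ has norm $O_P(\sqrt p)$. In case (b), the remainder is therefore at least of the order of the leading term.
2. Since $\pi_2\le p$, the penalty $a_n=(1+\delta)p+C\log n$ gives $\|R_n\|=o_P(n^{-C})$ for every spectrum allowed in (G). The case $\Lambda=\lambda I_q$ with $p/\log n\to\infty$ shows that the coefficient of $p$ cannot be taken below one.

### 4.3 For the 1D algorithm

Eck (2020, Theorem 2) also gives (2) for the 1D algorithm, taking the behavior of its first $u$ steps from Cook and Zhang (2015, 2016). We state that behavior as a hypothesis.

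**Theorem 4.** *Let $p$ be fixed, and assume (A), $a_n\to\infty$ and $a_n=o(n)$. Suppose, for both the data and the resample, that $\hat\theta_u^{\rm 1D}-\theta=O_P(n^{-1/2})$ and, if $u\ge1$, that $\mathbb P(\varphi_u\le-c)\to1$ for some $c>0$. Then the 1D version of (1) is $O_P(e^{-a_n})$.*

## 5 Examples

### 5.1 A mean vector of fixed length

Take the sample mean and covariance of identically distributed data with finite fourth moments. Then (B) holds. The vector $W_n^*$ is $\sqrt n$ times a centered bootstrap mean, apart from the term $-\sqrt n(\bar X^*-\bar X)(\bar X^*-\bar X)^T$, whose conditional second moment is $O_P(1/n)$. The moment condition of Theorem 2 thus follows from the law of large numbers. For normal data, $Z\sim N(0,I_q)$ and $V=\operatorname{diag}\{\Omega,\Lambda-h(\Lambda)^2\}$.

### 5.2 Isotropic immaterial variation

Under (G), let $\Lambda=\lambda I_q$ with $\lambda$ fixed and different from every $\omega_l$. Take $a_n=C\log n$ and $p\sim b\log n$. Theorem 3 gives three regimes.

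| Range | Original sample | $\lVert R_n\rVert$ |
|---|---|---|
| $0<b<C$ | $\sqrt n(\hat\theta_w-\hat\theta_u)\to0$ | $n^{b-C+o_P(1)}$ |
| $C<b<2C$ | $\sqrt n(\hat\theta_w-\hat\theta_u)\to0$ | at least $c\sqrt p$ |
| $b>2C$ | $w_u\to0$ | at least $c\sqrt p$ |

In the middle regime with $u=1$, equations (S16)–(S18) below give
$$\frac{\|\hat\theta_w^*-\hat\theta_w\|}{\|\hat\theta_w-\theta\|}\ge\frac{|\lambda-\omega_1|}{(2\eta^2\omega_1)^{1/2}}-1-o_P(1).$$
The bootstrap can thus overstate the error by an arbitrarily large factor. This happens when immaterial variation is large, which is when envelopes are most useful.

### 5.3 Other spectra

If the $\lambda_i$ take values in a fixed finite set, (3) shows that $\pi_2$ is asymptotic to the largest multiplicity. If they are equally spaced over a fixed nondegenerate interval, then $\pi_2=o(p)$, and $a_n=\delta p$ suffices for every $\delta>0$.

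## 6 Discussion

For fixed $p$, any penalty with $a_n\to\infty$ and $a_n=o(n)$ validates the weighted envelope bootstrap. In growing dimension, the required penalty depends on how the immaterial eigenvalues cluster. When $\pi_2$ is of order $p$, a resample needs at least twice the penalty that the original sample needs.

We have identified the constants in Theorem 3 only for normal data, and we do not resolve the window $a_n=\pi_2+o(p)$. In particular, when $\pi_2=o(p)$ the finer order of the minimal penalty remains open. All our results hold $(\eta,\Omega)$ fixed. They make no claim of uniformity as a component of $\eta$ tends to zero, a regime in which model averaging faces known impossibility results (Pötscher, 2006).

## Supplementary Materials: proofs of technical results

Throughout, $t=\tilde\theta$ and $S=\hat M$. Empty matrix blocks are omitted.

### Proof of Lemma 1

For a subspace $\mathcal V$, let $G$ and $G_0$ be orthonormal bases of $\mathcal V$ and $\mathcal V^\perp$, with projections $P$ and $Q$. Put $D(\mathcal V)=J_n(G)+\log|S+tt^T|-\log|S|$, and let $d_k$ be its minimum in dimension $k$. Then $T_j=n(d_u-d_{u+j})$.

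The identity $|G^TB^{-1}G|=|G_0^TBG_0|/|B|$, valid for $B>0$, gives
$$\begin{aligned}D(\mathcal V)&=\log|G^TSG|+\log|G_0^T(S+tt^T)G_0|-\log|S|\\&=-\sum_l\log(1-\sigma_l^2)+\log(1+r^2).\end{aligned}\tag{S1}$$
Here the $\sigma_l$ are the singular values of $(G_0^TSG_0)^{-1/2}G_0^TSG(G^TSG)^{-1/2}$, and $r=\|(G_0^TSG_0)^{-1/2}G_0^Tt\|$. These quantities are unchanged if arbitrary bases are used. A split of this kind appears in the supplement of Eck and Cook (2017).

For small $\epsilon_0$, the eigenvalues of $S$ are bounded away from zero and infinity. Hence
$$\|QSP\|_F+\|Qt\|=O(\sqrt D)\quad\text{whenever }D\le1.\tag{S2}$$

At $\mathcal V=\mathcal E$ we have $\|Qt\|\le\epsilon$ and $\|QSP\|_F\le\sqrt u\,\epsilon$, so $d_u=O(\epsilon^2)$. Next, enlarge any $\mathcal V$ by a unit eigenvector $g$ of the compression of $S+tt^T$ to $\mathcal V^\perp$. The first determinant in (S1) is multiplied by at most $g^TSg$. The second is divided by $g^T(S+tt^T)g\ge g^TSg$. Thus $0\le d_{k+1}\le d_k$, which proves (a). Part (b) follows from (S2).

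If $D\le1$, then (S2) gives $\|Q\theta\|+\|QMP\|=O(\sqrt D+\epsilon)$. Since
$$QM^{l+1}\theta=QMPM^l\theta+QMQM^l\theta,$$
the same bound holds for $QM^l\theta$ with $l<u$. By the Vandermonde determinant, $\theta,\dots,M^{u-1}\theta$ is a basis of $\mathcal E$, related to $\Gamma$ by a matrix that depends only on $(\eta,\Omega)$. Therefore
$$\|Q\Gamma\|=O(\sqrt D+\epsilon).\tag{S3}$$
If $\dim\mathcal V<u$, then $\|Q\Gamma\|=1$. So $d_k$ is bounded below by a positive constant for $k<u$. Part (c) follows from $w_k\le\exp\{n(d_u-d_k)+ua_n\}$, after decreasing $\epsilon_0$. ∎

### Proof of Lemma 2

*Local coordinates.* Let $(F,F_0)$ be an orthogonal $q\times q$ matrix, where $F$ has $j$ columns. Choose $F_0$ so that $\Lambda_0=F_0^T\Lambda F_0$ is diagonal. For $B\in\mathbb R^{(q-j)\times u}$, the matrices
$$G=\begin{pmatrix}I_u&0\\F_0B&F\end{pmatrix},\qquad G_0=\begin{pmatrix}-B^T\\F_0\end{pmatrix}$$
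span a subspace $\mathcal V(F,B)$ and its orthogonal complement. Call $(F,B)$ *local* if $\|B\|+\|F_0^THF\|_F=O(\epsilon)$. For a local pair, multiplication gives
$$\begin{aligned}G_0^Tt&=F_0^Tx_0-B\eta+O(\epsilon^2),\\ G_0^TSG&=(F_0^TY+\Lambda_0B-B\Omega,\ F_0^THF)+O(\epsilon^2).\end{aligned}\tag{S4}$$
These expansions use only $\|B\|=O(\epsilon)$. Their errors have rank at most $2u$, so they also hold in Frobenius norm. In spectral norm,
$$G_0^TSG_0=\Lambda_0+O(\epsilon),\qquad G^TSG=\operatorname{diag}(\Omega,F^THF)+O(\epsilon).$$
Replacing these two matrices by their leading terms changes $\sum\sigma_l^2+r^2$ by a factor $1+O(\epsilon)$.

Applying (S1) to $(t,S)=(0,H)$ shows that $\|F_0^THF\|_F^2=O\{\rho(F)\}$ for every $F$. For local pairs it also gives
$$\rho(F)=\|\Lambda_0^{-1/2}F_0^THF(F^THF)^{-1/2}\|_F^2+O(\epsilon^3).$$
Consequently $D\{\mathcal V(F,B)\}=\mathcal Q_F(B)+\rho(F)+O(\epsilon^3)$, where
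$$\mathcal Q_F(B)=\|\Lambda_0^{-1/2}(F_0^Tx_0-B\eta)\|^2+\|\Lambda_0^{-1/2}(F_0^TY+\Lambda_0B-B\Omega)\Omega^{-1/2}\|_F^2.$$

*Minimizing over $B$.* Let $b^T$ be a row of $B$, let $x^T$ be the same row of $F_0^T(x_0,\dots,x_u)$, and let $\lambda$ be the corresponding entry of $\Lambda_0$. This row contributes $\lambda^{-1}\|x^T-b^TK(\lambda)\|^2$, with
$$K(\lambda)=\big(\eta,\ (\Omega-\lambda I)\Omega^{-1/2}\big).$$
The matrix $K(\lambda)$ has rank $u$, because the $\omega_l$ are distinct and the $\eta_l$ are nonzero. By compactness, its $u$th singular value is bounded below on $[1/\kappa,\kappa]$. Also $K(\lambda)v(\lambda)=0$, so the least squares residual is $(x^Tv)v^T$.

Thus the minimizer $B_F$ has norm $O(\epsilon)$. With $\xi_F=\Lambda_0^{-1/2}\sum_lv_l(\Lambda_0)F_0^Tx_l$, we have
$$\mathcal Q_F(B_F)=\|\xi_F\|^2,\qquad F_0^Tx_0-B_F\eta=h(\Lambda_0)\xi_F,$$
$$\mathcal Q_F(B)-\mathcal Q_F(B_F)\ge c\|B-B_F\|_F^2.$$

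For a local pair, $\|\Lambda_0F_0^T-F_0^T\Lambda\|=\|F_0^T\Lambda F\|=O(\epsilon)$. Duhamel's formula then gives $\|e^{\mathrm is\Lambda_0}F_0^T-F_0^Te^{\mathrm is\Lambda}\|=O(|s|\epsilon)$. A function $\psi$ that is smooth near $[1/\kappa,\kappa]$ has a smooth compactly supported extension from that interval. Fourier inversion therefore yields
$$\|\psi(\Lambda_0)F_0^T-F_0^T\psi(\Lambda)\|=O(\epsilon).\tag{S5}$$
Hence $\xi_F=F_0^T\xi+O(\epsilon^2)$, and for local pairs
$$D\{\mathcal V(F,B)\}=\|\xi\|^2-L(F)+\{\mathcal Q_F(B)-\mathcal Q_F(B_F)\}+O(\epsilon^3).\tag{S6}$$

*The optimizers are local.* Eigenvectors of $H$ have $\rho=0$, so a maximizer $F$ of $L$ satisfies $\rho(F)\le\|\xi\|^2=O(\epsilon^2)$. Then $(F,B_F)$ is local, and (S6) gives
$$d_{u+j}\le\|\xi\|^2-\max L+O(\epsilon^3).$$

Conversely, let $\mathcal V$ be the fitted subspace of dimension $u+j$. It has $D=O(\epsilon^2)$. By (S3), every $x\in\mathcal V^\perp$ satisfies $\|\Gamma^Tx\|=O(\epsilon)\|x\|$. So $\mathcal V^\perp$ is a graph over a subspace of $\mathcal E^\perp$, that is, $\mathcal V=\mathcal V(F_j,B)$ with $\|B\|=O(\epsilon)$. By (S2) and (S4), this pair is local. Comparing (S6) with the upper bound shows that
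$$d_{u+j}=\|\xi\|^2-\max L+O(\epsilon^3),\quad L(F_j)=\max L+O(\epsilon^3),\quad \|B-B_{F_j}\|=O(\epsilon^{3/2}).$$
Since $L=0$ for $j=0$, this proves (4). Moreover,
$$t-\hat\theta_{u+j}=G_0(G_0^TG_0)^{-1}G_0^Tt=\Gamma_0F_0h(\Lambda_0)F_0^T\xi+O(\epsilon^{3/2}),$$
and (S5) gives (5).

*Subadditivity.* Rotate a maximizer $F=(f_1,\dots,f_j)$ so that $F^THF$ is diagonal. Put $\Xi=(F^THF)^{1/2}F^TH^{-1}F(F^THF)^{1/2}\succeq I$. Then
$$\sum_l\rho(f_l)=\sum_l\log\Xi_{ll}\le\operatorname{tr}(\Xi-I)\le|\Xi|-1=e^{\rho(F)}-1=\rho(F)+O(\epsilon^4).$$
Thus $L(F)\le\sum_lL(f_l)+O(\epsilon^4)$, and (4) gives the last claim. ∎

### Proof of Theorem 1

Put $\Delta=\sqrt n(\hat\theta_w-\hat\theta_u)$, so that $R_n=\Delta^*-\Delta$. Lemma 1 applies with probability tending to one. Since $\|\hat\theta_k\|\le\|t\|$, it gives
$$\Delta=w_u\sum_{j=1}^qe^{T_j-ja_n}\sqrt n(\hat\theta_{u+j}-\hat\theta_u)+O(\sqrt n\,e^{-cn}).\tag{S7}$$
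The sum has norm at most $O(\sqrt n\,\epsilon)\,e^{O(n\epsilon^2)}/(e^{a_n}-1)$. The last term is eventually below $e^{-2a_n}$. Now $\sqrt n\,\epsilon\le e^{n\epsilon^2}$ and $n\epsilon^2=O_P(p)$. The same bounds hold for $\Delta^*$. ∎

### Proof of Theorem 2

(a) Let $\mathcal L$ be the linear map with $\mathcal LW_n=\sqrt n\{t-\theta-\Gamma_0h(\Lambda)\xi\}$. By (5) with $j=0$ and (S7), both $\sqrt n(\hat\theta_u-\theta)$ and $\sqrt n(\hat\theta_w-\theta)$ equal $\mathcal LW_n+o_P(1)$. Likewise,
$$r_n:=\sqrt n(\hat\theta_w^*-\hat\theta_w)-\mathcal LW_n^*=o_P(1).$$
This proves the distributional claims.

For large $n$, the bound $\|\hat\theta_w-\theta\|\le c(\epsilon+n^{-1/2})$ holds for every data set. If $\epsilon\le\epsilon_0$, it follows from Lemma 1. Otherwise it follows from $\|\hat\theta_w\|\le\|t\|\le\|\theta\|+\epsilon$. Hence $\|r_n\|\le c(1+\|W_n\|+\|W_n^*\|)$. On the event $1+\|W_n\|\le b$, for any $\delta>0$,
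$$\mathbb E^*\|r_n\|^2\le\delta^2+4c^2b^2\,\mathbb P^*(\|r_n\|>\delta)+4c^2\,\mathbb E^*\big[\|W_n^*\|^2\,1\{\|W_n^*\|>b\}\big].$$
The middle term is $o_P(1)$. By (B) and the moment condition, the last expectation converges in probability to $\mathbb E[\|W\|^21\{\|W\|>b\}]$. Letting $b\to\infty$ and $\delta\to0$ gives $\mathbb E^*\|r_n\|^2=o_P(1)$. The same uniform integrability gives $\mathbb E^*(\mathcal LW_n^*)(\mathcal LW_n^*)^T\to V$ in probability, which completes (a).

(b) Constants may now depend on the eigenvalue gaps. The vector $F_1$ is local, so $\|(\Lambda-F_1^T\Lambda F_1)F_1\|=O(\epsilon)$. Hence $F_1=\pm e_i+O(\epsilon)$ for some $i$, and $L(F_1)\le\xi_i^2+O(\epsilon^3)$. For each $k$, the matrix $H$ has a unit eigenvector $e_k+O(\epsilon)$, at which $L=\xi_k^2+O(\epsilon^3)$.

By (4), both $T_1$ and $n\xi_i^2$ equal $n\max_k\xi_k^2+o_P(1)$. The $|Z_k|$ have no ties almost surely, so $i$ is the maximizing index with probability tending to one. Equations (5) and (S7) now give $e^{a_n}\Delta=\Psi(\sqrt n\,\xi)+o_P(1)$, and similarly for $\Delta^*$.

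By (B), $\sqrt n(\xi,\xi^*)\to(Z,Z+Z')$ in law, and $\Psi$ is continuous almost everywhere. This gives the limit. Every level set of $\Psi$ is Lebesgue null, since $h(\lambda_i)\ne0$ and $z\mapsto ze^{z^2}$ is injective. Conditioning on $Z$ shows that the limit is nonzero almost surely. ∎

### Proof of Lemma 3

We treat the two samples together. For the data, let $m=(1,\dots,1)^T\in\mathbb R^n$ and $\tau=1$. For the resample, let $m$ be the vector of resampling counts and $\tau=2$, and omit the stars. Put $\gamma=\tau q/n$ and $A=\operatorname{diag}(m)-mm^T/n$.

*Step 1: Gaussian representation.* Write the matrix with rows $(X_r-\theta)^T$ as $(N\Omega^{1/2},E)$. Here $N$ is $n\times u$ standard normal, the columns of $E$ are independent with $E_i\sim N(0,\lambda_iI_n)$, and $m,N,E$ are independent. With $\mathcal X=(m,AN)$,
$$H=E^TAE/n,\qquad (x_0,\dots,x_u)=E^T\mathcal X/n,\qquad \xi_i=\lambda_i^{-1/2}E_i^T\mathcal Xv(\lambda_i)/n.$$
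Multinomial moments give $\|m\|^2/n\to\tau$, $\operatorname{tr}A=n+O_P(1)$ and $\operatorname{tr}A^2/n\to\tau$ in probability. Since $\mathbb P(m_r\ge k)\le1/k!$, we have $\|A\|\le\max_r m_r=o_P(\log n)$. Thus $\sqrt\gamma\,\|A\|=o_P(1)$.

For a standard normal vector $g$ and symmetric $B$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that $|g^TBg-\operatorname{tr}B|\le c(\sqrt x\|B\|_F+x\|B\|)$ with probability at least $1-2e^{-x}$. Let $\mathcal N$ be an $n\times k$ standard normal matrix independent of $B$. A union bound over a $1/4$-net of the sphere, of size at most $9^k$, gives
$$\|\mathcal N^TB\mathcal N-(\operatorname{tr}B)I_k\|=O_P(\sqrt k\,\|B\|_F+k\|B\|).\tag{S8}$$
Take $B=A$ and $B=A^2$. Use also that, given $m$, $t-\theta\sim N(0,\|m\|^2M/n^2)$ and $N^TAm\sim N(0,\|Am\|^2I)$. We obtain
$$\epsilon=O_P(\sqrt\gamma),\qquad \|E^TA^2E/n-\tau H\|=o_P(1),\qquad \mathcal X^T\mathcal X/n=\tau I+o_P(1).\tag{S9}$$
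In particular, (A) holds.

Let $\zeta_i$ be $\xi_i$ divided by its standard deviation given $(m,N)$. Then $\zeta\sim N(0,I_q)$ and $\|\xi/\sqrt\gamma-\zeta/\sqrt q\|=o_P(1)$. Let $\Pi$ project onto the orthogonal complement of the columns of $\mathcal X$, and put $H'=E^T\Pi A\Pi E/n$. Given $(m,N)$, the matrix $H'$ is independent of $\zeta$. Since $A-\Pi A\Pi$ has rank at most $2u+2$, (S8) gives
$$\|H-H'\|=O_P(p\|A\|/n)=o_P(\sqrt\gamma).\tag{S10}$$

*Step 2: reduction to a trace.* Put $\phi_s(x)=x/s+s/x-2$ and $\mathcal I=[1/(2\kappa),2\kappa]$. With probability tending to one, $\mathcal I$ contains the spectrum of $H$. For a unit vector $f$ we then have
$$\min_{s\in\mathcal I}f^T\phi_s(H)f=2(e^{\rho(f)/2}-1).$$
This is at least $\rho(f)$, and equals $\rho(f)+O(\epsilon^4)$ at a maximizer of $L$. By (4),
$$T_1=n\ell+o_P(p),\qquad \ell=\max_{s\in\mathcal I}\lambda_{\max}\{\xi\xi^T-\phi_s(H)\}\ge0.$$
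Fix $y>0$. Since $\phi_s(H)\succeq0$, we have $\ell>\gamma y^2$ if and only if
$$\max_{s\in\mathcal I}\Phi(s)>1,\qquad \Phi(s)=\xi^T\{\phi_s(H)+\gamma y^2\}^{-1}\xi.$$

Define
$$\mathcal H_s=(H/s-I)/\sqrt\gamma,\qquad \mathcal G=(\mathcal H_s-\mathrm iy)^{-1},\qquad g(s)=q^{-1}\operatorname{tr}\mathcal G=\nu(s)+\mathrm i\mu(s).$$
Then $|g|\le1/y$ and $\mu>0$. We claim that
$$\sup_{s\in\mathcal I}|\Phi(s)-\mu(s)/y|=o_P(1).\tag{S11}$$

With $z=(x/s-1)/\sqrt\gamma$, uniformly over $x,s\in\mathcal I$,
$$\frac{\gamma}{\phi_s(x)+\gamma y^2}=\frac1{z^2s/x+y^2}=\frac1{z^2+y^2}+O(\sqrt\gamma).$$
So $\Phi(s)=q^{-1}\zeta^T(\mathcal H_s^2+y^2)^{-1}\zeta+o_P(1)$ uniformly. The matrix here is $y^{-1}\operatorname{Im}\mathcal G$. By (S10) and the resolvent identity, replacing $H$ by $H'$ changes it by $o_P(1)$, uniformly in $s$.

In an ordered eigenbasis of $H'$, the coordinates $\zeta_k'$ of $\zeta$ are independent standard normal variables. As a function of $x$, $(z^2+y^2)^{-1}$ is bounded by $y^{-2}$ and has total variation $2y^{-2}$. By summation by parts, the quadratic form differs from the normalized trace, for all $s$ at once, by at most
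$$3y^{-2}q^{-1}\max_{k\le q}\Big|\sum_{l\le k}(\zeta_l'^2-1)\Big|.$$
This is $O_P(q^{-1/2})$ by Kolmogorov's inequality, which proves (S11).

Given $m$, replacing one column of $E$ changes $H$ by a matrix of rank at most two. Its spectral distribution function $\mathsf F$ therefore changes by at most $2/q$. By the Efron–Stein inequality, $\mathsf F(x)$ and $\mathsf F(x-)$ have conditional variance at most $2/q$. Evaluating at finitely many quantiles of $\mathbb E(\mathsf F\mid m)$ and using monotonicity gives $\|\mathsf F-\mathbb E(\mathsf F\mid m)\|_\infty=o_P(1)$. Integration by parts then gives $\sup_s|\mu(s)-\mathbb E\{\mu(s)\mid m\}|=o_P(1)$. Hence
$$\max_{s\in\mathcal I}\mu(s)=\mu(s_n)+o_P(1),\tag{S12}$$
where $s_n$ maximizes the conditional mean and depends only on $m$.

*Step 3: a self-consistent equation.* Put $\alpha_k(s)=(\lambda_k/s-1)/\sqrt\gamma$. For any sequence $s\in\mathcal I$ depending only on $m$, we show that
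$$g=\frac1q\sum_{k=1}^q\frac1{\alpha_k-\mathrm iy-g}+o_P(1).\tag{S13}$$
This is the equation of Pastur (1972), in the scaling of Bai and Yin (1988). We derive it for our weighted matrix by the usual Schur complement argument.

Let $b_k$ be column $k$ of $\mathcal H_s$ without its diagonal entry. Let $H^{(k)}$ be $H$ without row and column $k$, and let $\mathcal G^{(k)}$ be the corresponding resolvent. Then
$$\mathcal G_{kk}=\{(\mathcal H_s)_{kk}-\mathrm iy-b_k^T\mathcal G^{(k)}b_k\}^{-1},\qquad(\mathcal H_s)_{kk}=\alpha_k+O_P(q^{-1/2}).$$
Given $m$ and the other columns $E_{-k}$, the vector $b_k$ is centered normal with covariance
$$\Sigma_k=\frac{\lambda_k}{s^2q}\,\frac{E_{-k}^TA^2E_{-k}}{\tau n}=\frac{\lambda_k}{s^2q}\{H^{(k)}+o_P(1)\}.$$
By (S9), the error is uniform in $k$ in spectral norm. The quadratic form $b_k^T\mathcal G^{(k)}b_k$ has conditional variance at most $2q\|\Sigma_k\|^2/y^2=O_P(1/q)$. Its conditional mean is $(\lambda_k/s)g+o_P(1)$. This is because $\|(H^{(k)}-s)\mathcal G^{(k)}\|\le s\sqrt\gamma$ and, by interlacing, $|\operatorname{tr}\mathcal G-\operatorname{tr}\mathcal G^{(k)}|=O(1/y)$.

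All denominators involved have imaginary part at most $-y$, so
$$\max_k\mathbb E\big|\mathcal G_{kk}-\{\alpha_k-\mathrm iy-(\lambda_k/s)g\}^{-1}\big|\to0.$$
Finally, $\lambda_k/s=1+\sqrt\gamma\,\alpha_k$, and $|\alpha_k|/|\alpha_k-\mathrm iy-g|$ is bounded. Replacing $\lambda_k/s$ by one therefore costs $O(\sqrt\gamma)$. Averaging over $k$ proves (S13).

*Step 4: locating the threshold.* We absorb the real part of $g$ into the location, as in Biane (1997). Put
$$\chi(s,b)=\frac1q\sum_k\frac1{\alpha_k(s)^2+b^2},\qquad s'=s\{1+\nu(s)\sqrt\gamma\}.$$
Since $\alpha_k(s)-\nu=(1+\nu\sqrt\gamma)\alpha_k(s')$, the imaginary part of (S13) reads
$$\frac{\mu}{y+\mu}=\chi(s',y+\mu)+o_P(1).\tag{S14}$$

Let $y_0=\{\pi_\tau/(\tau q)\}^{1/2}\le2^{-1/2}$. Equation (3) says that $\max_s\chi(s,2y_0)=1/2$. Let $s_0\in[1/\kappa,\kappa]$ attain this maximum. The map $x\mapsto x/\{1+(b^2-4y_0^2)x\}$ sends $(\alpha^2+4y_0^2)^{-1}$ to $(\alpha^2+b^2)^{-1}$. On $[0,1/(4y_0^2)]$ it is increasing, concave if $b\ge2y_0$, and convex if $0<b\le2y_0$. Jensen's inequality gives
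$$\begin{aligned}\max_s\chi(s,b)&\le(2+b^2-4y_0^2)^{-1}&&(b\ge2y_0),\\ \chi(s_0,b)&\ge(2+b^2-4y_0^2)^{-1}&&(0<b\le2y_0).\end{aligned}\tag{S15}$$
It suffices to work along a subsequence on which $y_0\to\bar y$.

Suppose that $y>\bar y$. For small $d>0$, we have $2y-d>2\bar y$ and
$$\frac{y-d}{2y-d}>\frac1{2+(2y-d)^2-4\bar y^2}.$$
The left side of (S14) increases with $\mu$, and $\chi$ decreases in $b$. So (S14) and (S15) force $\mu(s_n)<y-d$ with probability tending to one. By (S11) and (S12), $\mathbb P(\ell>\gamma y^2)\to0$.

Suppose that $0<y<\bar y$, and consider $s=s_0(1+x\sqrt\gamma)$ for $|x|\le2/y$. Both sides of (S13) are Lipschitz in $x$, with bounded constants, so (S13) and (S14) hold uniformly on this interval. Since $|\nu|\le1/y$, the intermediate value theorem gives a point in it with $s'=s_0$. For small $d>0$, we have $2y+d<2\bar y$ and
$$\frac{y+d}{2y+d}<\frac1{2+(2y+d)^2-4\bar y^2}.$$
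At that point, (S14) and (S15) force $\mu>y+d$ with probability tending to one. By (S11), $\mathbb P(\ell>\gamma y^2)\to1$.

Thus $\ell/\gamma-y_0^2=o_P(1)$. Since $n\gamma y_0^2=\pi_\tau$, the lemma follows. ∎

### Proof of Theorem 3

We restore the stars, and $m$ now denotes the resampling counts.

*Upper bounds and part (c).* Lemmas 2 and 3 give $T_j\le j\{\pi_1+o_P(p)\}$ and $T_j^*\le j\{\pi_2+o_P(p)\}$, uniformly in $j$. If $a_n\ge\pi_1+\delta p$, summing the geometric series in (S7) gives
$$\|\Delta\|\le\exp\{\pi_1-a_n+o_P(p)\}.$$
The same holds for $\Delta^*$ with $\pi_2$ in place of $\pi_1$. This proves (6) and the first claim of (c). The claims that $w_u$ or $w_u^*$ tends to zero follow from $w_u\le e^{a_n-T_1}$ and its starred version.

*Size of the error.* By (5), $\hat\theta_u-\theta=\Gamma_0\{x_0-h(\Lambda)\xi\}+o_P(\sqrt{p/n})$. The $i$th coordinate in braces is $E_i^T\mathcal Xc_i/n$, where
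$$c_i=(1,0,\dots,0)^T-v_0(\lambda_i)v(\lambda_i),\qquad\|c_i\|^2=1-v_0(\lambda_i)^2.$$
For $\hat\theta_u^*-\hat\theta_u$, replace $\mathcal X$ by $\mathcal X^*-\mathcal X$. As in (S9), its Gram matrix divided by $n$ tends to $I$. This is because $\sum_r(m_r-1)^2/n\to1$ and $\|A^*-A-\operatorname{diag}(m_r-1)\|_F=O_P(1)$. Given $(m,N)$, the coordinates are independent normal variables. Chebyshev's inequality gives
$$n\|\hat\theta_u-\theta\|^2,\ \ n\|\hat\theta_u^*-\hat\theta_u\|^2=\sum_i\{\lambda_i-h(\lambda_i)^2\}+o_P(p).\tag{S16}$$
In case (a), $\Delta$ and $\Delta^*$ tend to zero, so (S16) also holds for the weighted estimator.

*Equality in (6).* Separation gives $\min_i|h(\lambda_i)|\ge c>0$. By (4), $n\|F_1^{*T}\xi^*\|^2\ge\pi_2-o_P(p)$. If $\pi_2\ge\delta p$, then (5) shows that $\sqrt n\|\hat\theta_{u+1}^*-\hat\theta_u^*\|$ has exact order $\sqrt p$. Also $w_u^*\to1$.

The term $j=1$ of the starred (S7) therefore has norm $\exp\{\pi_2-a_n+o_P(p)\}$. The remaining terms total at most $\exp\{2(\pi_2-a_n)+o_P(p)\}$, and $\|\Delta\|\le\exp\{\pi_2/2-a_n+o_P(p)\}$. Both are negligible in comparison, which completes (a).

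*Part (b).* Here $\pi_2\ge\delta p$, since $a_n\ge0$. Put
$$\bar P=\sum_{j\ge1}w_{u+j}F_jF_j^T,\qquad\beta=\sqrt n\,\bar P\xi,$$
so that $0\preceq\bar P\preceq I$. By (5) and Lemma 1,
$$\Delta=\Gamma_0h(\Lambda)\beta+o_P(\sqrt p),\qquad\Delta^*=\Gamma_0h(\Lambda)\beta^*+o_P(\sqrt p).\tag{S17}$$
By separation, it suffices to bound $\|\beta^*-\beta\|$ from below.

By (4) and Lemma 1(a), $n\|F_j^{*T}\xi^*\|^2\ge\pi_2-o_P(p)$ uniformly in $j\ge1$. The corresponding weights sum to $1-o_P(1)$, and $n\|\xi^*\|^2=2p+o_P(p)$. The Cauchy–Schwarz inequality gives
$$\|\beta^*\|\ge\frac{n\,\xi^{*T}\bar P^*\xi^*}{\sqrt n\,\|\xi^*\|}\ge\frac{\pi_2}{\sqrt{2p}}-o_P(\sqrt p).\tag{S18}$$

To exclude cancellation between $\beta^*$ and $\beta$, we use the observations left out of the resample. Write $\xi=\sum_{r=1}^n\xi_{(r)}$, where $\xi_{(r)}$ has $i$th coordinate $\lambda_i^{-1/2}E_{ri}\{\mathcal Xv(\lambda_i)\}_r/n$. Put
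$$z=\sqrt n\sum_{r:\,m_r=0}\xi_{(r)}.$$

Condition first on $m$, $N$ and the rows of $E$ with $m_r>0$. Then $\beta^*$ is fixed, while $z$ has independent centered normal coordinates of variance at most $1+o_P(1)$. Hence
$$z^T\beta^*=O_P(\sqrt p),\qquad\|z\|^2\le p+o_P(p).$$

Condition next on the data. The indicators $1\{m_r=0\}$ are exchangeable and negatively correlated, with mean tending to $e^{-1}$. Their covariance matrix is at most $I_n$. So the conditional variance of $z^T\beta$ is at most
$$n\sum_r(\beta^T\xi_{(r)})^2=\frac1n\Big\|\sum_{l=0}^u\operatorname{diag}(\mathcal X_l)E\Lambda^{-1/2}v_l(\Lambda)\beta\Big\|^2,$$
where the $\mathcal X_l$ are the columns of $\mathcal X$. These satisfy $\sum_r\mathcal X_{rl}^4=O_P(n)$ and $\max_r\mathcal X_{rl}^2=O_P(\log n)$. Then (S8) gives $\|\operatorname{diag}(\mathcal X_l)E\|^2=O_P(n)$, and the variance is $O_P(p)$. Since $\bar P^2\preceq\bar P$,
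$$z^T\beta=e^{-1}n\,\xi^T\bar P\xi+o_P(p)\ge e^{-1}\|\beta\|^2-o_P(p).$$

Put $x=\|\beta\|/\sqrt p$. Apply the Cauchy–Schwarz inequality to $z^T(\beta-\beta^*)$, and the triangle inequality to (S18). This gives
$$\frac{\|\beta^*-\beta\|}{\sqrt p}\ge\max\Big\{\frac{x^2}{e},\ \frac{\delta}{\sqrt2}-x\Big\}-o_P(1).$$
The maximum is bounded away from zero over $x\ge0$. ∎

### Proof of Theorem 4

At step $k$, write $S_0=G_0^TSG_0$ and $t_0=G_0^Tt$. An eigenvector of $S_0$ shows that $\varphi_k\le0$. Also
$$S_0+t_0t_0^T\preceq\{1+\|t_0\|^2/\lambda_{\min}(S)\}S_0,\qquad(f^TS_0f)(f^TS_0^{-1}f)\ge1,$$
so $\varphi_k\ge-\|t_0\|^2/\lambda_{\min}(S)$.

The fitted subspaces are nested. For $k>u$, both $\|t_0\|$ and $\|\hat\theta_k^{\rm 1D}-\hat\theta_u^{\rm 1D}\|$ are therefore at most $\|t-\hat\theta_u^{\rm 1D}\|=O_P(n^{-1/2})$. Hence $n\varphi_k=O_P(1)$, and dimension $k$ contributes $O_P(e^{-(k-u)a_n})$ to $\sqrt n(\hat\theta_w^{\rm 1D}-\hat\theta_u^{\rm 1D})$.

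For $k<u$, the weight is at most $\exp(n\varphi_u+ua_n)$, which is below $e^{-cn/2}$ with probability tending to one. The same argument applies to the resample. ∎
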